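\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\norm}[1]{\lVert #1\rVert}
\begin{document}

\title{Sharp Perplexity Thresholds for the Collapse of t-SNE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Mossel showed that the optimal t-SNE embedding of $n$ random points on a high-dimensional sphere collapses to nearly a single point when the bandwidth is constant, which corresponds to perplexity $(1-o(1))n$. We determine how far the perplexity can be lowered before this fails. Almost all points collapse down to perplexity $\exp((1+o(1))\sqrt{2\log n\log\log n})$. Below this threshold the embedding spreads over distances at least $n^{1/2-o(1)}$, however large the dimension is. At perplexity $n^\kappa$ with $\kappa>0$, all points collapse if and only if $\kappa\ge2\sqrt2-2$, and for smaller $\kappa$ we find the limiting distance of the farthest point.
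\end{abstract}

\maketitle

\section{Introduction}
Before reading structure into a planar picture of high-dimensional data, one would like to know what the same method draws for data with no structure. We study this question for t-distributed stochastic neighbor embedding (t-SNE) \cite{vdMH}. The method turns $n$ datapoints into a probability distribution $P$ on pairs, favoring pairs that are near each other. It then searches for a planar configuration $Y$ whose own distribution $Q$ on pairs minimizes the KL-divergence $D(P\Vert Q)$. Its main parameter is the \emph{perplexity} $K$, the effective number of neighbors of each point. Section~\ref{sec:tsne} gives the definitions.

Li and Mossel \cite{LM} considered $n=e^{\Theta(d^{2\delta})}$ uniformly random points on $\Sph^{d-1}$, where $\delta\in(0,1/2)$. For a constant bandwidth they proved, with explicit rates, that with high probability every global minimizer has two properties:
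\begin{enumerate}
\item[(C1)] some ball of radius $o(1)$ contains a $1-o(1)$ fraction of $Y$;
\item[(C2)] some ball of radius $o(1)$ contains all of $Y$.
\end{enumerate}
A constant bandwidth gives perplexity $(1-o(1))n$, whereas in practice $K$ is far smaller than $n$. We find how small $K$ can be in each of (C1) and (C2). The two answers are very different.

\subsection{Our Results}
Throughout, $x_1,\dots,x_n$ are independent uniform points on $\Sph^{d-1}$, the output is two-dimensional, $1<K\le n-1$, and $n\to\infty$ with
\begin{equation}\label{eq:d}
d\ge(\log n)^{1+\alpha}\qquad\text{for some constant }\alpha>0.
\end{equation}
This includes every $\delta$ allowed in \cite{LM}, and it puts no upper bound on $d$. Our first result locates the threshold for (C1).

\begin{theorem}\label{thm:bulk}
Fix $\varepsilon\in(0,1)$. The following hold with high probability.
\begin{enumerate}
\item If $\log K\ge(1+\varepsilon)\sqrt{2\log n\log\log n}$, then global minimizers of $D(P\Vert Q)$ exist, and all of them satisfy \textup{(C1)}.
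\item If $\log K\le(1-\varepsilon)\sqrt{2\log n\log\log n}$, then for every $Y$ whose objective is within $1$ of the infimum, every ball of radius $R\ge1$ contains at most $Rn^{1/2+o(1)}$ points of $Y$.
\end{enumerate}
\end{theorem}

So collapse persists to perplexities below every power of $n$, but fails at every power of $\log n$. Across the threshold, the typical distance between two points jumps from $o(1)$ to at least $n^{1/2-o(1)}$.

The deciding quantity is the average weight $m$ that a point gives to its single nearest neighbor. If we glue points to their nearest neighbors and scatter the resulting groups over a $\sqrt n\times\sqrt n$ grid, we gain order $m\log n$ over the one-point embedding and pay order $\log\log n$. We show that when this gain is negligible, so is the gain of every other embedding. The threshold is the perplexity at which $m=(\log n)^{-1+o(1)}$.

Property (C2) is more fragile, since one exceptional pair of points can destroy it.

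\begin{theorem}\label{thm:radius}
Let $K=n^{\kappa+o(1)}$ for a constant $\kappa\in(0,1]$, and put $\kappa_*=2\sqrt2-2\approx0.828$. With high probability, every global minimizer $Y$ has a center $y_0\in\R^2$ such that all but $n^{1-\Omega(1)}$ points of $Y$ are within $o(1)$ of $y_0$, and
\[
\max_i\norm{y_i-y_0}=r_*+o(1),\qquad\text{where}\quad r_*=\sqrt{\frac{\max(\kappa_*-\kappa,0)}{\kappa_*+\kappa}}.
\]
In particular, \textup{(C2)} holds if and only if $\kappa\ge2\sqrt2-2$.
\end{theorem}

Informally, when $\kappa<\kappa_*$ the two closest datapoints spend a constant fraction of their weight on each other. This weakens their attraction to the collapsed bulk, which pushes them out to distance $r_*$. Thus the optimal picture displays the two most similar datapoints as outliers.

We also find the limit of (C1) in the common-bandwidth setting of \cite{LM}.

\begin{proposition}\label{prop:sigma}
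Fix $\varepsilon\in(0,1)$ and let all bandwidths equal $\sigma=\sigma(n)>0$. With high probability, the conclusion of Theorem~\ref{thm:bulk}(1) holds if $\sigma\ge(1+\varepsilon)(2d\log n)^{-1/4}$, and that of Theorem~\ref{thm:bulk}(2) holds if $\sigma\le(1-\varepsilon)(2d\log n)^{-1/4}$.
\end{proposition}

\subsection{Related Work}
Early guarantees for t-SNE concern clustered inputs and the early exaggeration phase \cite{AHK,LS}. For independent samples in fixed dimension, Auffinger and Fletcher \cite{AF} study the limit of the minimizers when $K$ is proportional to $n$. For smaller perplexity, again in fixed dimension, Murray and Pickarski \cite{MP} show that minimizers of an averaged energy have no bounded limit, and Calder, Huang, Murray, and Pickarski \cite{CHMP} study rescaled limits. Haridas and Murray \cite{HM} study critical points for symmetric inputs.

Zhang and Steinerberger \cite{ZS} use a mean field model to predict that dense random regular graphs are embedded as shrinking rings. They ask about sparse graphs and suggest expansion as a route to rigorous bounds. Our proof of collapse is an argument of that type. Bergam, Snoeck, and Verma \cite{BSV} show that when bandwidths are set by perplexity, every stationary output arises from a nearly equidistant input. So near-equidistance alone cannot imply collapse in our setting.

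Each row of affinities is the Gibbs measure of a version of Derrida's random energy model \cite{Der,BKL}. This view of high-dimensional kernels appears in Biroli and M\'ezard \cite{BM} and in Zavatone-Veth and Pehlevan \cite{ZP}. The bandwidth in Proposition~\ref{prop:sigma} is the condensation point of that model, and Theorem~\ref{thm:bulk} depends on a vanishing window next to it. Our spectral estimate, Lemma~\ref{lem:kernel}, is a variant of known bounds for random geometric graphs \cite{LMSY,FZ}. The decoupling argument that proves it is also used by Fernandez and Zhu \cite{FZ}. We know of no earlier sharp perplexity threshold for collapse.

\subsection{Relation between our Results and \cite{LM}}
We make three comments.
\begin{enumerate}
\item The proof in \cite{LM} uses that $P$ is entrywise close to the uniform distribution $U$, so that the optimal objective is $o(1)$. At perplexity $K$, the entropy of $P$ is at most $\log(nK)$, so $D(P\Vert U)\ge\log\frac{n-1}{2K}$. Near our threshold this is $(1-o(1))\log n$. We prove that nevertheless no embedding beats the one-point embedding by more than $o(1)$. From \cite{LM} we take the last step, that a nearly uniform $Q$ forces (C1), and the idea of testing a far point by moving it to the center.
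\item The experiments in \cite[Section 5.1]{LM} use perplexity $30$, and it is suggested there that a much larger dimension is then needed to see collapse. Theorem~\ref{thm:bulk}(2) shows that for optimal embeddings, at fixed perplexity and large $n$, no dimension is large enough.
\item Like \cite{LM}, we prove statements about the objective and not about gradient descent. Unlike \cite{LM}, we give no rates for the $o(1)$ terms. We also do not locate the farthest point when $K=n^{o(1)}$.
\end{enumerate}

\subsection{Paper Outline}
Section~\ref{sec:tsne} fixes notation, and Section~\ref{sec:aff} analyzes $P$. Section~\ref{sec:bulk} proves a criterion for collapse that applies to arbitrary bandwidths, and deduces Theorem~\ref{thm:bulk} and Proposition~\ref{prop:sigma}. Section~\ref{sec:far} proves Theorem~\ref{thm:radius}.

\section{t-SNE}\label{sec:tsne}
Given bandwidths $\sigma_i\in(0,\infty]$, row $i$ of the input affinities is the probability distribution $p_{j|i}\propto\exp(-\norm{x_i-x_j}^2/2\sigma_i^2)$ on $j\ne i$. For unit vectors this reads
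\[
p_{j|i}=\frac{e^{\beta_ig_{ij}}}{\sum_{k\ne i}e^{\beta_ig_{ik}}},\qquad g_{ij}=\sqrt d\,\langle x_i,x_j\rangle,\qquad\beta_i=\frac1{\sigma_i^2\sqrt d}.
\]
The $g_{ij}$ are almost surely distinct. Differentiating in $\beta_i$ shows that the entropy of the row decreases strictly from $\log(n-1)$ to $0$, and that the mass of each set $\{j:g_{ij}\ge s\}$ is nondecreasing. Perplexity $K$ means that each $\beta_i$ is chosen to make the entropy $\log K$.

The distributions $P$ and $Q$ on unordered pairs are given by
\[
p_{ij}=\frac{p_{j|i}+p_{i|j}}n,\qquad q_{ij}\propto(1+\norm{y_i-y_j}^2)^{-1},
\]
and t-SNE minimizes $D(P\Vert Q)=\sum p_{ij}\log(p_{ij}/q_{ij})$ over $Y=(y_1,\dots,y_n)\in(\R^2)^n$.

For a function $G$ on pairs, write $P[G]$ and $U[G]$ for its means under $P$ and under the uniform distribution $U$. Set
\[
z=U\big[(1+\norm{y_i-y_j}^2)^{-1}\big]\in(0,1],\qquad v_{ij}=z\,(1+\norm{y_i-y_j}^2).
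\]
Then $U[1/v]=1$, and t-SNE equivalently minimizes
\begin{equation}\label{eq:F}
F(Y)=D(P\Vert Q)-D(P\Vert U)=P[\log v]=P\big[\log(1+\norm{y_i-y_j}^2)\big]+\log z.
\end{equation}
The one-point embedding has $F=0$.

We write $L=\log n$ and always take $n$ large. Asymptotic notation is uniform over indices and embeddings, and may depend on the fixed constants. Matrix norms are operator norms. For a matrix $X$ and a set $S$, we write $X(i,S)=\sum_{j\in S}X_{ij}$.

\section{Affinities for points on a sphere}\label{sec:aff}
Given $x_i$, the variables $g_{ij}$ for $j\neq i$ are independent copies of a variable $g$ with density
\[
f(s)=c_de^{-I(s)},\qquad I(s)=-\tfrac{d-3}2\log(1-s^2/d),\qquad c_d\to(2\pi)^{-1/2}.
\]
Let $\mu(s)=\Pr(g\ge s)$, $J=[-3\sqrt L,3\sqrt L]$, and $\rho=3\sqrt{L/d}$. By \eqref{eq:d} there is a constant $c_0\in(0,1/2)$ with $2\rho\le d^{-c_0}\le L^{-c_0}$. We have $I''\ge1-3/d$ everywhere, and $I''(s)=1+O(\rho^2)$ for $|s|\le4\sqrt L$. The standard bound for spherical caps and integration of $f$ give, respectively,
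\begin{equation}\label{eq:tail}
\mu(s)\le e^{-s^2/2}\quad(s\ge0),\qquad\mu(s)=\Theta(f(s)/s)=n^{o(1)}e^{-s^2/2}\quad(1\le s\le3\sqrt L).
\end{equation}
If $g_{jk}\in J$ and $s,s'\ge0$, then the first bound, applied in the direction of $sx_j+s'x_k$, gives
\begin{equation}\label{eq:two}
\Pr(g_{ij}\ge s,\ g_{ik}\ge s'\mid x_j,x_k)\le\exp\Big(-\frac{s^2+s'^2}{2(1+\rho)}\Big).
\end{equation}
For $0\le u\le2\sqrt L$, Taylor's theorem gives
\begin{equation}\label{eq:tilt}
e^{I(u)+I'(u)(s-u)}f(s)=c_d\,e^{-(1+o(1))(s-u)^2/2}\qquad(s\in J),
\end{equation}
and this holds with $\le$ for all $s$. So the law of $g$ tilted by $e^{I'(u)g}$ has Gaussian tails about $u$ and variance $1+o(1)$.

Put $\Delta=L^{21}$ and define $\tau$ by $n\mu(\tau)=\Delta$. Choose levels $-\sqrt d=\tau_0<\dots<\tau_N=\tau$ with $\mu(\tau_{a+1})\ge(1-L^{-5})\mu(\tau_a)$ and $N=O(L^6)$. By \eqref{eq:tail} and Chernoff's bound at these levels, with high probability all $g_{ij}$ lie in $J$ and
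\begin{equation}\label{eq:count}
\#\{j\ne i:g_{ij}\ge s\}=(1+O(L^{-5}))\,n\mu(s)\qquad\text{for all }i\text{ and all }s\le\tau.
\end{equation}
We intersect every high-probability event with this one, but never condition on it.

Let $\Gamma$ be the graph of pairs with $g_{ij}\ge\tau$. Its degrees lie between $1$ and $2\Delta$. Define
\[
m_i=\max_jp_{j|i},\qquad w_i=\sum_{j:\,ij\in\Gamma}p_{j|i},\qquad m=\frac1n\sum_im_i,\qquad W=\frac1n\sum_iw_i=P(\Gamma).
\]
Then $m\le W$, and both $m_i$ and $w_i$ are nondecreasing in $\beta_i$.

\subsection{A single row}
Define $s_*>0$ by $I(s_*)=L$. For a constant $\theta>0$, let
\[
\beta(\theta)=I'\big(s_*-\theta\sqrt{\log L}\big)=(1+o(1))\sqrt{2L}.
\]
The next lemma relates the entropy of a row to its largest weights. It is the source of the constant in Theorem~\ref{thm:bulk}.

\begin{lemma}\label{lem:row}
Fix $\theta>0$ and $i$, and let $\beta_i=\beta(\theta)$.
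\begin{enumerate}
\item[(a)] The entropy of row $i$ is at most $(\theta+o(1))\sqrt{2L\log L}$ with probability $1-O(L^{-3})$, and at least $(\theta-o(1))\sqrt{2L\log L}$ with probability $1-o(1)$.
\item[(b)] $\E w_i\le L^{-(1+\theta^2)/2+o(1)}+O(L^{-3})$.
\item[(c)] With probability $1-o(1)$, we have $m_i\ge L^{-(1+\theta^2)/2-o(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $u=s_*-\theta\sqrt{\log L}$, $\beta=I'(u)$, and $h=L-I(u)=(\theta+o(1))\sqrt{2L\log L}$. Let $\omega(s)=e^{-h+\beta(s-u)}$, so that $n\omega(s)f(s)$ is the left side of \eqref{eq:tilt}. Put
\[
S=\sum_{j\neq i}\omega(g_{ij}),\qquad S_\pm=\sum_{j\neq i}\omega(g_{ij})\max(\pm(g_{ij}-u),0).
\]
Since $p_{j|i}=\omega(g_{ij})/S$, the entropy equals $h+\log S+\beta(S_--S_+)/S$.

By \eqref{eq:tilt}, the three sums have mean $O(1)$, and the part of $S$ with $g_{ij}\le u$ has mean $1/2+o(1)$. That part and $S_-$ have independent summands in $[0,e^{-h}]$, so their variances are $O(e^{-h})$. By the inequalities of Chebyshev and Markov, with probability $1-O(L^{-3})$ we have $1/3\le S\le L^3$ and $S_-=O(1)$. With probability $1-o(1)$ we also have $S,S_+\le(\log L)^{1/4}$. This proves (a).

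Define $s_\pm$ by $n\mu(s_-)=4\log L$ and $n\mu(s_+)=L^{-3}$. Then $\max_jg_{ij}\in[s_-,s_+]$ with probability $1-O(L^{-3})$. By \eqref{eq:tail},
\begin{equation}\label{eq:window}
\tau,s_-,s_+=s_*+O(L^{-1/2}\log L),\qquad nf(s_-)=\Theta(\sqrt L\log L).
\end{equation}
So $n\omega f=L^{-\theta^2/2+o(1)}$ on $[\tau,s_+]$. Now (b) follows from $\E w_i\le3\int_\tau^{s_+}n\omega f+O(L^{-3})$. For (c), with probability $1-o(1)$ we have $m_i\ge\omega(s_-)(\log L)^{-1/4}$, and $\omega(s_-)=L^{-\theta^2/2+o(1)}/(nf(s_-))$.
\end{proof}

\begin{lemma}\label{lem:Wm}
With high probability, $W\le O(\log^2L)\,m+L^{-2}$ for all choices of bandwidths.
\end{lemma}
\begin{proof}
If $\beta_i\le\beta(3)$, then $w_i$ is at most its value at $\beta(3)$, which has mean $O(L^{-3})$ by Lemma~\ref{lem:row}(b). If $\beta_i\ge\beta(3)$ and $\max_jg_{ij}\ge s_-$, then
\[
\frac{w_i}{m_i}\le\sum_{j:\,g_{ij}\ge\tau}\min\big(1,e^{\beta(3)(g_{ij}-s_-)}\big).
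\]
On $[\tau,s_-]$ we have $|I'-\beta(3)|=O(\sqrt{\log L})$, so $f(s)e^{\beta(3)(s-s_-)}=(1+o(1))f(s_-)$ there. By \eqref{eq:window} the sum has mean $O(\log^2L)$, and by Chernoff's bound it is $O(\log^2L)$ with probability $1-O(L^{-3})$. Hence $w_i\le O(\log^2L)m_i+e_i$, where $e_i\ge0$ does not depend on $\beta_i$ and has mean $O(L^{-3})$. Average over $i$ and apply Markov's inequality.
\end{proof}

\subsection{Pairs outside $\Gamma$}
We use standard facts about spherical harmonics \cite[Chapter 2]{AH}, with the uniform probability measure on the sphere. Let $\mathcal K_\ell$ be the reproducing kernel of the harmonics of degree $\ell$. It is bounded by the dimension of that space, which is at most $d^\ell$. Let $\Pi_\ell$ be the positive semidefinite matrix $(\mathcal K_\ell(x_i,x_j)/n)_{i,j}$. Every entry of $\Pi_0$ is $1/n$.

A \emph{kernel} is a deterministic function $\phi\ge0$, supported in $J$, with $\E\phi(g)=1$. Its matrix $\Phi$ has zero diagonal and entries $\Phi_{ij}=\phi(g_{ij})/n$.

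\begin{lemma}\label{lem:kernel}
Let $1\le M\le n^{1/10}$ and $k=\lfloor\log M/\log d\rfloor$. With high probability, $\norm{\Pi_\ell}\le2$ for all $\ell\le k$. If $\phi\le n/B$ is a kernel and $L\le B\le\sqrt n$, then there are numbers $\lambda_\ell$ with $\lambda_0=1$ and $|\lambda_\ell|\le(2\rho)^\ell$ for $\ell\le k$ such that
\[
\E\Big\lVert\Phi-\sum_{\ell\le k}\lambda_\ell\Pi_\ell\Big\rVert=O\big(M^{-c_0}+\sqrt{L/B}\big).
\]
\end{lemma}
\begin{proof}
The harmonics of degree at most $k$ span a space of dimension $V\le2M$. The empirical Gram matrix of an orthonormal basis of this space has the same nonzero eigenvalues as $\sum_{\ell\le k}\Pi_\ell$. Its expected squared Frobenius distance from the identity is at most $V^2/n=o(1)$. This proves the first claim.

By the Funk--Hecke formula and Laplace's integral for Gegenbauer polynomials, the integral operator of $\phi(\sqrt d\langle x,y\rangle)$ acts on degree $\ell$ as multiplication by
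\[
\lambda_\ell=\E\big[\phi(g)G_\ell(g/\sqrt d)\big],\qquad G_\ell(t)=\E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^\ell,
\]
where $\zeta$ is a coordinate of a uniform point on $\Sph^{d-2}$. The number in parentheses has modulus at most $\min(1,|t|+|\zeta|)$. Also $\norm\zeta_a\le\sqrt{a/(d-1)}\le\rho$ for integers $1\le a\le L$. Hence $|\lambda_\ell|\le(2\rho)^{\min(\ell,k+1)}$ for all $\ell$.

Let $h(x,y)=\phi(\sqrt d\langle x,y\rangle)-\sum_{\ell\le k}\lambda_\ell\mathcal K_\ell(x,y)$, and let $T_h$ be its integral operator. Then
\[
\norm{T_h}\le(2\rho)^{k+1}\le M^{-c_0},\qquad|h|\le3n/B,\qquad\int h(x,y)^2\,dy\le\E\phi(g)^2\le n/B.
\]
The matrix in the lemma has diagonal entries $O(M/n)$, so it suffices to bound its off-diagonal part $H$. This is four times the average, over all $S\subset[n]$, of its blocks $H_{S\times S^c}$.

We use Rudelson's inequality \cite[Theorem 5.48]{Ver}: at most $n$ independent identically distributed random vectors $\xi_i$ satisfy
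\[
\E\Big\lVert\sum_i\xi_i\otimes\xi_i\Big\rVert\le2n\norm{\E\,\xi_1\otimes\xi_1}+O(L)\,\E\max_i\norm{\xi_i}^2.
\]
The bound is independent of the dimension, so it extends to separable Hilbert spaces by projection.

Fix $S$ and condition on $(x_j)_{j\notin S}$. The rows $\xi_i$ of $H_{S\times S^c}$ are then independent and identically distributed. The matrix $n\E\,\xi_i\otimes\xi_i$ is the Gram matrix of the functions $u_j=h(\cdot,x_j)/\sqrt n$, so its norm is $\norm{\sum_ju_j\otimes u_j}$. Since $n\E\,u_j\otimes u_j=T_h^2$ and $\norm{u_j}^2\le1/B$, Rudelson's inequality bounds the mean of this norm by $2M^{-2c_0}+O(L/B)$. Given $x_i$ alone, $\norm{\xi_i}^2$ is a sum of independent terms in $[0,9/B^2]$ with total mean at most $1/B$. Bernstein's inequality therefore gives $\E\max_i\norm{\xi_i}^2=O(1/B)$. Applying Rudelson's inequality to the rows and averaging, we get $\E\norm{H_{S\times S^c}}^2=O(M^{-2c_0}+L/B)$.
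\end{proof}

The bandwidths depend on the data, so Lemma~\ref{lem:kernel} does not apply to $P$ directly. We get around this by using only that each row is monotone in the inner product.

\begin{lemma}\label{lem:light}
Let $M_0=L^{10/c_0}$. With high probability, for all bandwidths and all positive semidefinite $n\times n$ matrices $G$ with entries in $[0,1]$,
\[
\sum_{ij\notin\Gamma}p_{ij}G_{ij}\le\min\big(U[G]+O(L^{-c_0}),\ 4M_0U[G]+O(L^{-3})\big).
\]
\end{lemma}
\begin{proof}
Write $p_{j|i}=\phi_i(g_{ij})$ with $\phi_i$ nonnegative and nondecreasing. Put $\delta_{i0}=\phi_i(\tau_1)$ and $\delta_{ia}=\phi_i(\tau_{a+1})-\phi_i(\tau_a)$ for $1\le a<N$. Then
\[
\sum_{a<N}\delta_{ia}\mathbf 1[s\ge\tau_{a+1}]\le\phi_i(s)\quad\text{for all }s,\qquad\phi_i(s)\le\sum_{a<N}\delta_{ia}\mathbf 1[s\ge\tau_a]\quad\text{for }\tau_0\le s<\tau.
\]
Let $c_{ia}=n\mu(\tau_a)\delta_{ia}$. Summing the first inequality over row $i$ and using \eqref{eq:count} gives $\sum_ac_{ia}\le1+O(L^{-5})$. Let $\Phi^a$ be the matrix of the kernel proportional to the indicator of $J\cap[\tau_a,\infty)$. By the second inequality, for $ij\notin\Gamma$ we have $p_{j|i}\le X_{ij}$, where $X_{ij}=\sum_ac_{ia}\Phi^a_{ij}$.

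Apply Lemma~\ref{lem:kernel} to each $\Phi^a$ with $M=M_0$ and $B=\Delta/2$. Each error has expected norm $O(L^{-10})$, so with high probability these norms sum to at most $L^{-3}$. This event does not involve the bandwidths. On it,
\[
X=\sum_{\ell\le k}C_\ell\Pi_\ell+R,\qquad C_\ell\text{ diagonal},\qquad\norm{C_\ell}\le(1+O(L^{-5}))(2\rho)^\ell,\qquad\norm R\le2L^{-3}.
\]
The sum in the lemma is at most $\frac1n\operatorname{tr}(XG)$. Since $G$ is positive semidefinite with trace at most $n$, any matrix $X'$ satisfies $\frac1n|\operatorname{tr}(X'G)|\le\norm{X'}$. So $R$ contributes $O(L^{-3})$ and the terms with $\ell\ge1$ contribute $O(\rho)$. The term $\ell=0$ contributes at most $(1+O(L^{-5}))(U[G]+1/n)$. This gives the first bound. For the second, note that the entries of $X-R$ are at most $4M_0/n$.
\end{proof}

\subsection{Pairs inside $\Gamma$}
Small subgraphs of $\Gamma$ are nearly forests, so they can be cut into tiny pieces while keeping most of their weight.

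\begin{lemma}\label{lem:cut}
Fix an integer $T\ge5$ and let $\gamma=L^{-c_0/2}$. With high probability the following holds for all bandwidths. Every subgraph $H\subset\Gamma$ whose components have at most $n^{1-\gamma}$ vertices has a subgraph $H'$ whose components have at most $(2\Delta)^T$ vertices, with
\[
P(H')\ge(1-3/T)P(H)-2n^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $\pi=\exp(-\tau^2/(2+2\rho))$. Since $I(\tau)=L-O(\log L)$, we have $\pi=n^{-1+o(\gamma)}$. Consider a fixed graph with $e$ edges whose vertices can be ordered so that each has at most two earlier neighbors. Expose its vertices in that order and use \eqref{eq:tail} and \eqref{eq:two}. The probability that it lies in $\Gamma$ and that all $g_{ij}$ lie in $J$ is then at most $\pi^e$. In particular, the expected number of cycles of length at most $T$ on the latter event is $n^{o(1)}$. So with high probability at most $\sqrt n$ edges lie on such cycles.

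We claim that with high probability any $k\le n^{1-\gamma}$ vertices span at most $(1+1/T)k$ edges of $\Gamma$. Otherwise take a minimal counterexample, which has $k\ge4$, and keep exactly $e=\lfloor(1+1/T)k\rfloor+1$ of its edges. Every subgraph of the result has average degree below $3$, so it has an ordering as above. The probability that such a graph occurs is at most
\[
\sum_{4\le k\le n^{1-\gamma}}\binom nk\binom{\binom k2}e\pi^e\le\sum_{4\le k\le n^{1-\gamma}}\big(6n\pi\,(2k\pi)^{1/T}\big)^k\le\sum_{k\ge4}n^{-\gamma k/(2T)}=o(1).
\]

Delete from $H$ the edges on cycles of length at most $T$. As $p_{ij}\le2/n$, this loses mass at most $2n^{-1/2}$. A connected subgraph on $k$ vertices is now either a tree or has $k>T$. In both cases it has at most $(1+1/T)^2(k-1)$ edges. The greedy maximum-weight spanning forest contains a spanning forest of the edges with $p_{ij}>s$, for every $s$. Integrating over $s$ shows that it keeps at least a $(1+1/T)^{-2}$ fraction of the mass. Finally, root its trees, classify the edges by depth modulo $T$, and delete the lightest class. The remaining components have at most $(2\Delta)^T$ vertices, and $(1-1/T)(1+1/T)^{-2}\ge1-3/T$.
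\end{proof}

\section{The bulk of the global minimizer}\label{sec:bulk}
Theorem~\ref{thm:bulk} and Proposition~\ref{prop:sigma} will follow from Lemma~\ref{lem:row} and a more general criterion.

\begin{theorem}\label{thm:crit}
Fix $\varepsilon\in(0,1)$. With high probability the following hold for all choices of bandwidths.
\begin{enumerate}
\item If $m\le L^{-1-\varepsilon}$, then $F$ attains its infimum, this infimum is $-o(1)$, and every $Y$ with $F(Y)\le0$ satisfies \textup{(C1)}.
\item If $m\ge L^{-1+\varepsilon}$, then every $Y$ with $F(Y)\le\inf F+1$ has $z\le n^{-1+o(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We decompose the objective by scale, using $\log v=\int_0^\infty(e^{-t}-e^{-tv})\,dt/t$. Given $Y$, let
\[
p(t)=P[e^{-tv}],\qquad u(t)=U[e^{-tv}].
\]
From $U[1/v]=1$ we get $u(t)\le1/t$, and from $p_{ij}\le2/n$ we get $p(t)\le n/t$. The Gaussian kernel matrix $(e^{-tv_{ij}})_{i,j}$ is positive semidefinite, so Lemma~\ref{lem:light} applies to it. With $t_1=M_0L^2$, it gives
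\begin{align}
p(t)&\le u(t)+W+O(L^{-c_0})&&\text{for all }t>0,\label{eq:all}\\
\sum_{ij\notin\Gamma}p_{ij}e^{-tv_{ij}}&=O(L^{-2})\quad\text{and}\quad p(t)\le W+O(L^{-2})&&\text{for }t\ge t_1.\label{eq:fine}
\end{align}

\emph{Proof of (1).} By Lemma~\ref{lem:Wm}, $WL=o(1)$. Use \eqref{eq:all} on $[1/L,t_1]$, then \eqref{eq:fine} on $[t_1,n^2]$, and $p(t)\le n/t$ beyond. This gives
\begin{equation}\label{eq:gain}
\int_{1/L}^\infty(p(t)-u(t))\frac{dt}t\le O\big(L^{-c_0}\log L+WL+L^{-1}\big)=o(1).
\end{equation}
Let $\operatorname{lg}v=\int_{1/L}^\infty(e^{-t}-e^{-tv})\,dt/t$. This function is increasing, and $\log v-v/L\le\operatorname{lg}v\le\log v+1/L$. In particular, $\operatorname{lg}v\ge\min(\log v,2)-e^2/L$. By \eqref{eq:F}, \eqref{eq:gain}, and $U[1/v]=1$,
\[
F(Y)\ge P[\operatorname{lg}v]-o(1)\ge U[\operatorname{lg}v]-o(1)\ge U\Big[\min(\log v,2)+\frac1v-1\Big]-o(1).
\]
The function in the last bracket is nonnegative, so $\inf F\ge-o(1)$. It is also bounded away from zero outside every neighborhood of $v=1$. So if $F(Y)\le0$, then a $1-o(1)$ fraction of the pairs have $v_{ij}=1+o(1)$.

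Some four points then satisfy $z\norm{y_i-y_j}^2=1-z+o(1)$ for all six of their pairs. The plane has no four distinct equidistant points, so compactness forces $z=1-o(1)$. By averaging and Markov's inequality, some $y_i$ is within $o(1)$ of a $1-o(1)$ fraction of the points. This is (C1).

Finally, on $\{F\le0\}$ we have $z\ge1/2$, so \eqref{eq:F} gives $p_{ij}\log(1+\norm{y_i-y_j}^2)\le\log2$ for every pair. All $p_{ij}$ are positive, so this nonempty set is compact modulo translations. Hence the infimum is attained.

\emph{Proof of (2).} Fix $T\ge5$. Consider the partitions of $[n]$ into parts of size at most $(2\Delta)^T$, and let $m_*$ be the largest possible $P$-mass of the pairs lying within parts.

We first note that $m_*\ge m/4$. Color the points red and blue at random, and attach each red point to its nearest neighbor if that neighbor is blue. This gives disjoint stars in $\Gamma$, each with at most $2\Delta+1$ vertices, and their expected mass is at least $m/4$. By the hypothesis and Lemma~\ref{lem:Wm}, with $\gamma$ as in Lemma~\ref{lem:cut},
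\begin{equation}\label{eq:small}
\log L=o(m_*L),\qquad\gamma W=o(m_*).
\end{equation}

Take a partition attaining $m_*$, and place its parts at distinct sites of $\{1,\dots,\lceil\sqrt n\rceil\}^2$. Then $1+\norm{y_i-y_j}^2\le3n$ for all pairs. For any site $y$, the sum of $(1+\norm{y-y'}^2)^{-1}$ over all sites $y'$ is $O(L)$, so $z=O((2\Delta)^TL/n)$. By \eqref{eq:F},
\begin{equation}\label{eq:upper}
\inf F\le(1-m_*)\log(3n)-L+O(\log L)=-(1-o(1))m_*L.
\end{equation}

Now let $Y$ be arbitrary. We claim that
\begin{equation}\label{eq:claim}
p(t)\le\frac{m_*}{1-3/T}+O(L^{-2})\qquad\text{for }n^{2\gamma}\le t\le1/z.
\end{equation}
Let $r=L/\sqrt{tz}\ge1$. Pairs at distance greater than $r$ contribute at most $e^{-L^2}$ to $p(t)$, and pairs outside $\Gamma$ contribute $O(L^{-2})$ by \eqref{eq:fine}. A randomly shifted square grid of side $L^2r$ separates a pair at distance at most $r$ with probability at most $2L^{-2}$. Fix a shift for which these separated pairs have $P$-mass at most $2L^{-2}$.

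Pairs sharing a cell have $v_{ij}\le3L^6/t$. Since $U[1/v]=1$, they form at most a $3L^6/t$ fraction of all pairs. So the cells with more than $n^{1-\gamma}$ points hold $O(L^6n^{1+\gamma}/t)=O(L^6n^{1-\gamma})$ points in total. The pairs within a set $S$ have $P$-mass at most $|S|/n$, so the pairs within these cells contribute $O(L^{-2})$. The pairs not yet counted form a subgraph of $\Gamma$ whose components have at most $n^{1-\gamma}$ vertices. Lemma~\ref{lem:cut} and the definition of $m_*$ now give \eqref{eq:claim}.

We have $F(Y)=\int_0^\infty(e^{-t}-p(t))\,dt/t\ge-1-\int_1^\infty p(t)\,dt/t$. Bound $p(t)$ by $1$ on $[1,t_1]$, by \eqref{eq:fine} on $[t_1,n^{2\gamma}]$, by \eqref{eq:claim} on its range, and by $e^{-tz}$ for $t\ge1/z$. With \eqref{eq:small}, this gives
\[
F(Y)\ge-o(m_*L)-\frac{1+o(1)}{1-3/T}\,m_*\log\frac1z.
\]
If $F(Y)\le\inf F+1$, then comparison with \eqref{eq:upper} yields $\log(1/z)\ge(1-3/T-o(1))L$. As $T$ was arbitrary, this proves (2).
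\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
For (1), take $\theta=1+\varepsilon/2$. By Lemma~\ref{lem:row}(a) and the monotonicity of entropy, each row has $\beta_i\le\beta(\theta)$ with probability $1-O(L^{-3})$. The monotonicity of $w_i$, Lemma~\ref{lem:row}(b), and Markov's inequality give $m\le W\le L^{-1-\varepsilon/4}$ with high probability. Now apply Theorem~\ref{thm:crit}(1).

For (2), take $\theta=1-\varepsilon/2$. By Lemma~\ref{lem:row}(a) and (c), each row has $\beta_i\ge\beta(\theta)$ and $m_i\ge L^{-(1+\theta^2)/2-o(1)}$ with probability $1-o(1)$. With high probability this holds for at least half of the rows, so $m\ge L^{-1+\varepsilon/4}$. Theorem~\ref{thm:crit}(2) gives $z\le n^{-1+o(1)}$. If a ball of radius $R\ge1$ contains $k$ points, then $\binom k2\le(1+4R^2)\binom n2z$, so $k\le Rn^{1/2+o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
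In the first case $\beta_i\le\beta(2)$ for all $i$, and in the second case $\beta_i\ge\beta(1/2)$. Conclude as in the previous proof.
\end{proof}

\section{The farthest points of the global minimizer}\label{sec:far}
In this section $K=n^{\kappa+o(1)}$ with $\kappa\in(0,1]$. Fix $b_1$ with $\sqrt{1-\kappa}<b_1<1$, and let $c=(1-b_1)^2/4$. Call a pair $ij$ \emph{close} if $g_{ij}\ge(1+c)\sqrt{2L}$. Let $A$ be the set of indices that belong to a close pair, and let $\nu_i$ be the mass that row $i$ gives to indices close to $i$.

With high probability,
\begin{equation}\label{eq:A}
|A|\le n^{1-c},\qquad\max_{ij}g_{ij}=(2+o(1))\sqrt L,
\end{equation}
and the pair attaining this maximum, which we call the \emph{closest pair}, meets no other close pair. Indeed, the upper bounds in \eqref{eq:A} follow from \eqref{eq:tail} and Markov's inequality. The lower bound follows from \eqref{eq:tail} and Chebyshev's inequality, because the $g_{ij}$ are pairwise independent. Finally, the expected number of triples with $g_{ij}\ge\sqrt{2(2-c)L}$ and $jk$ close is at most $n^{3-(2-c)-(1+c)^2}=o(1)$.

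We need estimates that hold for every row at once.

\begin{lemma}\label{lem:allrows}
Let $\nu_*=\max(1-\kappa/\kappa_*,0)$. There is a kernel $\phi\le\min(2/\mu,n^{1-c})$, with matrix $\Phi$, such that with high probability:
\begin{enumerate}
\item[(a)] $\nu_i\le\nu_*+o(1)$ for all $i$, and $\nu_i=\nu_*+o(1)$ for both points of the closest pair;
\item[(b)] $p_{j|i}\le\min(2/\mu(g_{ij}),n^{1-c})/n$ whenever $ij$ is not close;
\item[(c)] all row sums of $\Phi$ are $1+o(1)$, and $p_{j|i}=(1+o(1))\Phi_{ij}$ whenever $i\notin A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider $\beta=b\sqrt{2L}$ with $0\le b\le b_1$, and let $\Lambda(\beta)=\log\E e^{\beta g}$. By \eqref{eq:tilt}, $\Lambda''=1+o(1)$ in this range, so $ne^{\Lambda(\beta)}=n^{1+b^2+o(1)}$. Since $2b(1+c)-1-b^2\le-2c$,
\begin{equation}\label{eq:notclose}
e^{\beta s}\le n^{-2c+o(1)}\cdot ne^{\Lambda(\beta)}\qquad\text{for }s\le(1+c)\sqrt{2L}.
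\end{equation}
For every continuous nondecreasing $\chi\ge0$, integrating \eqref{eq:count} gives
\[
\sum_{j\ne i}\chi(\min(g_{ij},\tau))=(1+O(L^{-5}))\,n\,\E\chi(\min(g,\tau)).
\]
Take $\chi(s)=e^{\beta s}$ and $\chi(s)=\max(s+3\sqrt L,0)e^{\beta s}$. In both cases we may remove the truncations at $\tau$ and at $0$, and restrict the sum to $j$ not close to $i$, at relative cost $n^{-\Omega(1)}$. On the left, at most $2\Delta$ terms change, and \eqref{eq:notclose} bounds them. On the right, the tilted law has Gaussian tails about $(b+o(1))\sqrt{2L}$, while $\tau=(1+o(1))\sqrt{2L}$.

Let $Z_i(\beta)$ be the sum of $e^{\beta g_{ij}}$ over $j$ not close to $i$, and let $H_i(\beta)$ be the entropy of row $i$ conditioned on these $j$. The two estimates give, uniformly in $i$ and $\beta$,
\begin{equation}\label{eq:ZH}
Z_i(\beta)=(1+O(L^{-5}))ne^{\Lambda(\beta)},\qquad H_i(\beta)=\mathcal H(\beta)+O(L^{-4}),
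\end{equation}
where $\mathcal H=L+\Lambda-\beta\Lambda'$. Note that $\mathcal H'=-(1+o(1))\beta$ and $\mathcal H=(1-b^2+o(1))L$.

At most $2\Delta$ indices are close to $i$, so the entropy of the whole row is $(1-\nu_i)H_i+O(\log L)$. At $b=b_1$ this is less than $\log K$. So the calibrated value $b=\beta_i/\sqrt{2L}$ is less than $b_1$ and satisfies
\begin{equation}\label{eq:calib}
(1-\nu_i)(1-b^2)=\kappa+o(1).
\end{equation}

For (a), we have $\nu_i/(1-\nu_i)\le n^{2\sqrt2b-1-b^2+o(1)}$ by \eqref{eq:A} and \eqref{eq:ZH}, with equality for the closest pair. The exponent $2\sqrt2b-1-b^2$ increases on $[0,1]$ and vanishes at $b_*=\sqrt2-1$, and $1-b_*^2=\kappa_*$. Thus either $\nu_i=o(1)$ or $b\ge b_*-o(1)$. In the latter case \eqref{eq:calib} gives $\nu_i\le1-\kappa/\kappa_*+o(1)$. This proves the upper bound, which is all of (a) when $\kappa\ge\kappa_*$.

Suppose $\kappa<\kappa_*$ and $i$ belongs to the closest pair. A subsequential limit of $b$ above $b_*$ would give $\nu_i\to1$, and one below $b_*$ would give $\nu_i\to0$. Both contradict \eqref{eq:calib}. So $b\to b_*$ and $\nu_i\to\nu_*$.

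For (b), \eqref{eq:notclose} and \eqref{eq:ZH} give $p_{j|i}\le n^{-c}$. This suffices if $g_{ij}>\tau$. Otherwise, by \eqref{eq:count}, at least $n\mu(g_{ij})/2$ entries of the row are at least $p_{j|i}$, which gives the other bound.

For (c), let $\beta^\circ\in[0,b_1\sqrt{2L}]$ solve $\mathcal H(\beta^\circ)=\log K$. Let $\phi$ be the kernel proportional to $e^{\beta^\circ s}$ on $[-3\sqrt L,(1+c)\sqrt{2L})$ and zero elsewhere. On its support, $\phi(s)=(1+o(1))e^{\beta^\circ s-\Lambda(\beta^\circ)}$. This is at most $2/\mu(s)$ by Markov's inequality and at most $n^{1-c}$ by \eqref{eq:notclose}. The row sums of $\Phi$ are $1+o(1)$ by \eqref{eq:ZH}. If $i\notin A$, then $\mathcal H(\beta_i)=\mathcal H(\beta^\circ)+O(L^{-4})$, so $|\beta_i^2-(\beta^\circ)^2|=O(L^{-4})$ and $|\beta_i-\beta^\circ|=O(L^{-2})$. Since $g_{ij}$ and $\Lambda'$ are $O(\sqrt L)$, this gives $p_{j|i}=(1+o(1))\Phi_{ij}$.
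\end{proof}

Write $\hat p_{ij}=\frac n2p_{ij}=\frac12(p_{j|i}+p_{i|j})$ and $\hat p_{ii}=0$. The next lemma computes the attraction of each point to the bulk.

\begin{lemma}\label{lem:degree}
With high probability, every $i$ satisfies $\hat p(i,A^c)=1-\nu_i/2+o(1)$, and the sum of $\hat p_{ij}$ over $j\in A$ not close to $i$ is $o(1)$.
\end{lemma}
\begin{proof}
Let $\phi_0=\min(2/\mu,n^{1-c})\mathbf 1_J$. By Lemma~\ref{lem:allrows}, $\phi_0(g_{ij})/n$ bounds $p_{j|i}$, $p_{i|j}$, and $\Phi_{ij}$ on pairs that are not close. So it suffices to show that
\begin{equation}\label{eq:intoA}
\frac1n\sum_{j\in A\setminus\{i\}}\phi_0(g_{ij})=o(1)\qquad\text{for all }i.
\end{equation}
Indeed, we then have $\sum_{j\notin A}p_{j|i}=1-\nu_i-o(1)$ and $\sum_{j\notin A}p_{i|j}=(1+o(1))\Phi(i,A^c)=1+o(1)$.

Indices close to $i$ contribute at most $2\Delta n^{-c}$ to \eqref{eq:intoA}. For the rest, fix $i$ and a partition $[n]\setminus\{i\}=V_1\cup V_2$. Condition on $x_i$ and $(x_k)_{k\in V_2}$, assuming $g_{ik}\in J$ for all $k\in V_2$. The variables
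\[
\xi_j=n^{-1}\phi_0(g_{ij})\,\mathbf 1[j\text{ is close to some }k\in V_2],\qquad j\in V_1,
\]
are independent and lie in $[0,n^{-c}]$. By \eqref{eq:tail}, $\phi_0\le n^{o(1)}e^{s^2/2}$ on $[s,s+1]$ for $s\ge0$, and $\phi_0\le4$ on $(-\infty,0]$. Summing \eqref{eq:two} over $O(\sqrt L)$ unit intervals gives
\[
\E\big[\phi_0(g_{ij})\mathbf 1[jk\text{ is close}]\big]\le n^{-(1+c)^2+o(1)}.
\]
So $\sum_j\xi_j$ has mean at most $n^{1-(1+c)^2+o(1)}\le n^{-c}$. By Chernoff's bound it exceeds $L^2n^{-c}$ with probability $e^{-\Omega(L^2)}$. The binary digits of the indices give $O(L)$ partitions such that every ordered pair of distinct indices other than $i$ lies in $V_1\times V_2$ for one of them. A union bound over these partitions and over $i$ proves \eqref{eq:intoA}.
\end{proof}

Property (C1) allows $o(n)$ stray points, and these could carry most of the weight of some rows. The following expansion property lets us eliminate the strays outside $A$ in a bounded number of rounds.

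\begin{lemma}\label{lem:expand}
Let $\Phi$ be as in Lemma~\ref{lem:allrows}, let $\eta=1/\log L$, and for $S\subset[n]$ put
\[
\mathcal N(S)=\{i:\Phi(i,S)>|S|/n+\eta\}.
\]
There is a constant $t_0$ such that, with high probability, every $S$ satisfies $|\mathcal N(S)|=o(n)$ and $\mathcal N^{t_0}(S)=\emptyset$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:kernel} with $M=n^{1/10}$ and $B=n^c$. With high probability, $\Phi=\sum_{\ell\le k}\lambda_\ell\Pi_\ell+R$ with $\norm R\le n^{-c_1}$ for a constant $c_1>0$. Write $\delta=|S|/n$. Then
\[
\Phi(i,S)=\delta+f_S(x_i)+(R\mathbf 1_S)_i,\qquad f_S=\sum_{1\le\ell\le k}\lambda_\ell f_\ell,\qquad f_\ell=\frac1n\sum_{j\in S}\mathcal K_\ell(\cdot,x_j).
\]
At most $4\eta^{-2}\norm R^2|S|\le n^{-c_1}|S|$ indices have $(R\mathbf 1_S)_i>\eta/2$.

We have $\norm{f_\ell}_2^2=\frac1n\mathbf 1_S^\top\Pi_\ell\mathbf 1_S\le2\delta$. Hypercontractivity on the sphere \cite{Beck} gives $\norm{f_\ell}_q\le(q-1)^{\ell/2}\norm{f_\ell}_2$ for harmonics of degree $\ell$ and $q\ge2$. With $q=L^{c_0}$ we get $\norm{f_S}_q=O(L^{-c_0/2}\sqrt\delta)$. So the set $\{f_S>\eta/2\}$ has measure at most $(\delta/2)^{q/2}$.

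The positivity sets of functions in a space of dimension at most $2M$ have VC dimension at most $2M$. By the Vapnik--Chervonenkis inequality \cite[Chapters 12--13]{DGL}, with high probability their empirical and true measures all differ by $O(\sqrt{ML/n})\le n^{-1/3}$. Apply this to the span of the harmonics of degree at most $k$. Then $\delta'=|\mathcal N(S)|/n$ satisfies
\[
\delta'\le(\delta/2)^{q/2}+n^{-c_1}\delta+n^{-1/3}=o(1).
\]
After the first step, each step multiplies $\log(1/\delta)$ by at least $q/2$, or increases it by at least $c_1L/2$, or reaches $\delta\le3n^{-1/3}$. So we reach $\delta\le3n^{-1/3}$ in a bounded number of steps. From then on $\norm{f_S}_\infty\le2M\delta<\eta/2$, so $\delta'\le n^{-c_1}\delta$. A bounded number of further steps gives the empty set.
\end{proof}

A point whose attraction to the collapsed bulk is $\theta\in(0,1]$ sits in the radial potential
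\[
\psi_\theta(r)=\theta\log(1+r^2)+\frac1{1+r^2},\qquad\psi_\theta'(r)=\frac{2r}{1+r^2}\Big(\theta-\frac1{1+r^2}\Big),
\]
whose unique minimum on $[0,\infty)$ is at $r=\sqrt{1/\theta-1}$. The last lemma makes this precise.

\begin{lemma}\label{lem:move}
Let $Y$ be a global minimizer, and let $C$ be a set of $n-o(n)$ indices with $\norm{y_j}=o(1)$ for $j\in C$. Move the points indexed by $S\subset[n]\setminus C$ to new positions $y_i'$. Suppose that each $i\in S$ has $\hat p(i,C)=\theta_i+o(1)$ with $\theta_i\in(0,1]$, and that its pairs $ij$ with $j\notin C$ that become longer have total $\hat p$-weight $o(1)$. Then
\[
\sum_{i\in S}\big(\psi_{\theta_i}(\norm{y_i})-\psi_{\theta_i}(\norm{y_i'})\big)\le o(1)\sum_{i\in S}\log(1+\norm{y_i-y_i'}).
\]
\end{lemma}
\begin{proof}
Let $e_i=\log(1+\norm{y_i-y_i'})$ for $i\in S$, and $e_i=0$ otherwise. Consider the functions $\log(1+\norm y^2)$ and $(1+\norm y^2)^{-1}$. The move changes the value of each at $y_i-y_j$ by $O(e_i+e_j)$. Both have bounded first and second derivatives, so for $j\in C$, replacing $y_j$ by $0$ alters this change by $o(e_i)$. Hence $\frac n2$ times the change in the first term on the right of \eqref{eq:F} is at most
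\[
\sum_{i\in S}\Big(\theta_i\log\frac{1+\norm{y_i'}^2}{1+\norm{y_i}^2}+o(e_i)\Big).
\]
Since $|C|=n-o(n)$ and $z=1-o(1)$, the new value $z'$ satisfies
\[
\frac n2\log\frac{z'}z\le\frac n2\cdot\frac{z'-z}z=\sum_{i\in S}\Big(\frac1{1+\norm{y_i'}^2}-\frac1{1+\norm{y_i}^2}+o(e_i)\Big).
\]
By minimality, the sum of these two bounds is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Let $Y$ be a global minimizer. By Theorem~\ref{thm:bulk}(1), we may translate it so that $\norm{y_i}=o(1)$ outside a set $S_0$ of size $o(n)$. We take $y_0=0$.

We first show that $\norm{y_i}=o(1)$ for all $i\notin A$. Put $S_{t+1}=\mathcal N(S_t)$, so that each $S_t$ has size $o(n)$. Suppose that $\norm{y_j}=o(1)$ for all $j\notin A\cup S_t$, and let $i\notin A\cup S_{t+1}$. Then $\Phi(i,S_t)=o(1)$. By Lemmas~\ref{lem:allrows}(c) and~\ref{lem:degree}, the $\hat p$-weight of $i$ is $1+o(1)$ on $C=[n]\setminus(A\cup S_t\cup\{i\})$ and $o(1)$ elsewhere. Move $y_i$ to $0$. Lemma~\ref{lem:move} gives
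\[
\psi_1(\norm{y_i})-\psi_1(0)\le o(1)\log(1+\norm{y_i}),
\]
which forces $\norm{y_i}=o(1)$. By Lemma~\ref{lem:expand}, the claim follows after a bounded number of rounds. Since $|A|\le n^{1-c}$, this proves the first assertion. From now on $C=A^c$.

Put $\theta_*=1-\nu_*/2$, and note that $\sqrt{1/\theta_*-1}=r_*$. Fix $R>r_*$ and let $S=\{i:\norm{y_i}>R\}$, a subset of $A$. Project these points onto the closed ball of radius $R$ about $0$. No pair becomes longer. By Lemma~\ref{lem:degree}, we can apply Lemma~\ref{lem:move} with $\theta_i=1-\nu_i/2$, and $\theta_i\ge\theta_*-o(1)$ by Lemma~\ref{lem:allrows}(a). The formula for $\psi_\theta'$ gives a constant $c_R>0$ such that
\[
\psi_{\theta_i}(r)-\psi_{\theta_i}(R)\ge c_R\log(1+r-R)\qquad\text{for all }r\ge R.
\]
This contradicts Lemma~\ref{lem:move} unless $S$ is empty. Hence $\max_i\norm{y_i}\le r_*+o(1)$.

For the matching lower bound, let $ij$ be the closest pair, and move both of its points to one location of norm $r_*$. This pair meets no other close pair. So by Lemmas~\ref{lem:allrows}(a) and~\ref{lem:degree}, Lemma~\ref{lem:move} applies with $\theta_i=\theta_j=\theta_*$. The displacements are bounded, so
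\[
\psi_{\theta_*}(\norm{y_i})+\psi_{\theta_*}(\norm{y_j})\le2\psi_{\theta_*}(r_*)+o(1).
\]
Since $r_*$ is the unique minimizer of $\psi_{\theta_*}$, both $\norm{y_i}$ and $\norm{y_j}$ equal $r_*+o(1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHK} S. Arora, W. Hu, and P. K. Kothari, \emph{An analysis of the t-SNE algorithm for data visualization}, COLT 2018.
\bibitem{AH} K. Atkinson and W. Han, \emph{Spherical harmonics and approximations on the unit sphere: an introduction}, Lecture Notes in Math. 2044, Springer, 2012.
\bibitem{AF} A. Auffinger and D. Fletcher, \emph{Equilibrium distributions for t-distributed stochastic neighbour embedding}, arXiv:2304.03727.
\bibitem{Beck} W. Beckner, \emph{Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$}, Proc. Natl. Acad. Sci. USA 89 (1992), 4816--4819.
\bibitem{BSV} N. Bergam, S. Snoeck, and N. Verma, \emph{t-SNE exaggerates clusters, provably}, arXiv:2510.07746.
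\bibitem{BM} G. Biroli and M. M\'ezard, \emph{Kernel density estimators in large dimensions}, arXiv:2408.05807.
\bibitem{BKL} A. Bovier, I. Kurkova, and M. L\"owe, \emph{Fluctuations of the free energy in the REM and the $p$-spin SK models}, Ann. Probab. 30 (2002), 605--651.
\bibitem{CHMP} J. Calder, Z. Huang, R. Murray, and A. Pickarski, \emph{On the continuum limit of t-SNE for data visualization}, arXiv:2604.12041.
\bibitem{Der} B. Derrida, \emph{Random-energy model: an exactly solvable model of disordered systems}, Phys. Rev. B 24 (1981), 2613--2626.
\bibitem{DGL} L. Devroye, L. Gy\"orfi, and G. Lugosi, \emph{A probabilistic theory of pattern recognition}, Springer, 1996.
\bibitem{FZ} M. Fernandez V and Y. Zhu, \emph{Spectral concentration and recovery in sparse high-dimensional random geometric graphs}, arXiv:2607.14304.
\bibitem{HM} N. Haridas and R. Murray, \emph{On the abundance of critical points of the t-SNE energy}, arXiv:2609.04379.
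\bibitem{LM} R. Li and E. Mossel, \emph{Some theoretical limitations of t-SNE}, arXiv:2604.13295.
\bibitem{LS} G. C. Linderman and S. Steinerberger, \emph{Clustering with t-SNE, provably}, SIAM J. Math. Data Sci. 1 (2019), 313--332.
\bibitem{LMSY} S. Liu, S. Mohanty, T. Schramm, and E. Yang, \emph{Local and global expansion in random geometric graphs}, STOC 2023.
\bibitem{vdMH} L. van der Maaten and G. Hinton, \emph{Visualizing data using t-SNE}, J. Mach. Learn. Res. 9 (2008), 2579--2605.
\bibitem{MP} R. Murray and A. Pickarski, \emph{Large data limits and scaling laws for tSNE}, arXiv:2410.13063.
\bibitem{Ver} R. Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, in Compressed Sensing, Cambridge Univ. Press, 2012; arXiv:1011.3027.
\bibitem{ZP} J. A. Zavatone-Veth and C. Pehlevan, \emph{Nadaraya--Watson kernel smoothing as a random energy model}, arXiv:2408.03769.
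\bibitem{ZS} Y. Zhang and S. Steinerberger, \emph{t-SNE, forceful colorings and mean field limits}, arXiv:2102.13009.
\end{thebibliography}

\end{document}
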